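# On jittered sampling of arbitrarily coded signals at sub-Landau rates and high SNR

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Peleg and Shamai showed that a frequency-sparse signal drawn from a random Gaussian codebook can be decoded from samples taken below the Landau rate. This work shows that, at high SNR, the same tradeoff between sampling rate and SNR holds with no randomness in the code. The receiver takes one real sample at a known, uniformly random time in each sampling interval. For every distribution of power-limited multitone signals, the mutual information is determined up to $o(\log SNR)$ per sample by a rate-distortion formula. To this accuracy, no adaptive, code-dependent choice of one bounded linear measurement per interval does better, and sampling at a fraction $p/q$ of the Landau rate gives at least the information of a full-rate receiver at $SNR^{p/q}$. The exponent is optimal. Every code that this receiver decodes is list decodable from the samples. Codes with a slightly larger distance, spread over a fixed fraction of the time, are decoded uniquely with exponentially small error probability. The results assume a sampling rate of at least a fixed fraction of the Nyquist rate, and are otherwise uniform in the dimension, the support and the code. The proof extends a Kakeya-type estimate of Zahl, in entropy form, from one sample to many.

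## 1 INTRODUCTION

A receiver that samples slowly seldom gets to choose the code it receives. Peleg and Shamai [1] observed that coding removes the Landau condition [2]. A signal occupying $q$ out of $n$ tones can be decoded from $p<q$ complex samples per block, provided that the information rate and the entropy of the support add up to less than roughly $p\log SNR$. Their proof uses a random Gaussian codebook. It leaves open whether sub-Landau reception is a property of that ensemble or of coded signals in general. We examine this question for a sampler that knows nothing about the code, the modulation or the support.

Earlier exact results obtain their randomness from a sensing matrix or from the input. Wu and Verdú [3] relate the required number of Gaussian measurements to the information dimension of an i.i.d. source. Information rates of i.i.d. inputs were predicted by the replica method in [4] and studied rigorously for random matrices in [5], [6]. Chen, Goldsmith and Eldar [7], [8] determine capacities and capacity losses under sub-Nyquist sampling, with Gaussian inputs. Random sampling times have been used against aliasing since [9]. The guarantees for off-grid samples [10] and for the random demodulator [11] concern sparse uncoded signals and require more samples than active tones.

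Two other lines of work treat a fixed dimension as the noise vanishes. Diophantine approximation on manifolds [12] separates the points of lattice constellations, as in real interference alignment [13]. Projection theorems apply to general inputs and were used for degrees of freedom in [14]. The results closest to ours are the restricted projection theorems of Gan, Guo and Wang [15] and Zahl [16]. They imply that evaluating a set of polynomials of fixed degree at one typical point preserves its Hausdorff dimension, up to dimension one.

These works do not cover an arbitrary code, observed through a growing number of point samples, at an SNR that stays fixed as the code grows. We treat that case for real samples with one random time in each sampling interval. We assume that $n/p$ is bounded and that the SNR exceeds a threshold independent of the dimension and of the particular code. Theorem 1 gives the mutual information of every power-limited input up to $\varepsilon\log SNR$ per sample. Theorem 2 shows, to the same accuracy, that the sub-Landau receiver is more capable, in the sense of [17], than a full-rate receiver at $SNR^{p/q}$. In particular, an input that is first-order optimal for that receiver remains so below the Landau rate. Theorems 3 and 4 give list decoding and, under a distance condition, unique decoding of a given code.

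A union bound over codewords does not give these results. The difference of two codewords may have a multiple zero in every sampling interval, as $\sin^3(2\pi pt)$ does, and such a pair is confused much more often than a random pair. The estimate of [16] controls such tangencies for one sample. Our main step is a version for any number of samples whose loss per sample does not grow.

Section 2 gives the model and three preliminary bounds, and section 3 proves the projection inequality. Section 4 derives the information rates, section 5 treats decoding, and section 6 concludes. The appendix states the result taken from [16]. Logarithms are natural.

## 2 CHANNEL MODEL AND PRELIMINARY BOUNDS

### 2.1 The model

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. A signal consists of $N\ge1$ blocks of unit duration:

$$f(t)=\sqrt2\,\mathrm{Re}\sum_{j=1}^n x_{a,j}\,e(jt),\qquad a-1\le t<a,\quad a=1,\dots,N. \tag{1}$$

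The blocks correspond to the channel uses of [1]. The signals form a real space $\mathcal T$ of dimension $2nN$, with norm $\|f\|^2=N^{-1}\int_0^Nf^2$. Transmitted signals satisfy $\|f\|\le1$. A signal is *$q$-sparse* if each block has at most $q$ nonzero coefficients. The support may vary between blocks and between codewords, and it is not given to the receiver. In real samples per block, the Nyquist rate is $2n$ and the Landau rate is $2q$.

Cut each block into $2p$ equal *slots*, for a total of $m=2pN$. The *jittered sampler* observes

$$y_i=f(t_i)+\delta z_i,\qquad i=1,\dots,m. \tag{2}$$

Here $t_i$ is uniform in slot $i$ and $z_i$ is standard Gaussian. These variables are independent of each other and of $f$, and the times are known to the receiver. We put $SNR=\delta^{-2}$ and $L=\log(1/\delta)$. The power constraint gives, as in [1],

$$I(f;\mathbf y\mid\mathbf t)\le pN\log(1+SNR)=mL+O(m). \tag{3}$$

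The *full-rate receiver at noise level $\Delta$* observes $f+\Delta\zeta$, where $\zeta$ is white Gaussian noise in $\mathcal T$ with $E\|\zeta\|^2=1$.

Throughout, $\kappa\ge1$ is fixed and

$$p\le q\le n\le\kappa p. \tag{4}$$

Constants $C$, and the threshold implied by "$\delta$ small", may depend on $\kappa$ and on the fixed parameters $\theta,\varepsilon,K$ introduced below. They never depend on $n,p,q,N$, on the code, or on the distribution of $f$.

### 2.2 An upper bound for all local samplers

Let $\|g\|_i$ be the supremum of $|g|$ on slot $i$. On an interval $J$ we have $\sup_J g^2\le2|J|^{-1}\int_Jg^2+2|J|\int_Jg'^2$. Also $\|g'\|\le2\pi n\|g\|$ for $g\in\mathcal T$. Hence, for each $j\ge0$,

$$\sum_{i=1}^m(2p)^{-2j}\|g^{(j)}\|_i^2\le C_j\,m\|g\|^2 . \tag{5}$$

The quantity that will describe the information rate is

$$\Gamma=\inf_{\hat f}\Big\{I(f;\hat f)+E\sum_{i=1}^m\log\Big(1+\frac{\|f-\hat f\|_i}{\delta}\Big)\Big\}, \tag{6}$$

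where the infimum is over random $\hat f\in\mathcal T$ jointly distributed with $f$. Taking $\hat f=0$ and using (5) gives $\Gamma\le mL+Cm$.

A *local sampler* observes $y_i=\psi_i(f)+\delta z_i$, where $\psi_i$ is linear and $|\psi_i(g)|\le\|g\|_i$. The functional $\psi_i$ may depend on the distribution of $f$, on earlier observations and on an independent random seed $\xi$. This includes (2), adaptive choices of one time per slot, and averaging over the slot against a chipping sequence as in [11].

Take $(f,\hat f)$ independent of $(\xi,\mathbf z)$ and put $v_i=(y_i-\psi_i(\hat f))/\delta$. With $h$ denoting differential entropy, the chain rule gives

$$I(f;\mathbf y\mid\xi)\le I(f;\hat f)+\sum_i\big[h(v_i)-h(z_i)\big].$$

Comparison with the density $(2L)^{-1}(1+|v|)^{-1-1/L}$ yields

$$h(v_i)\le\log 2L+(1+1/L)\,E\log(1+|v_i|).$$

Moreover, $\log(1+|v_i|)\le\log(1+\|f-\hat f\|_i/\delta)+|z_i|$. For $L\ge1$, every local sampler therefore satisfies

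$$I(f;\mathbf y\mid\xi)\le\Gamma+m(\log L+C). \tag{7}$$

### 2.3 Behavior of a signal inside a slot

We show that in most slots a signal behaves like a polynomial of bounded degree. The use of the logarithmic derivative follows Nazarov's treatment of Turán's lemma [18].

Fix $\theta\in(0,1)$, put $s=2p$, and consider a block on which $g\in\mathcal T$ is not identically zero. Then $e(nt)g(t)$ is a polynomial of degree at most $2n$ in $e(t)$. Reflecting its zeros in the unit circle where necessary, we can write

$$|g(t)|=c\prod_{j=1}^{2n}|1-a_je(t)|,\qquad|a_j|\le1 .$$

The function $F(w)=\sum_j(1-a_jw)^{-1}$ has positive real part in the unit disc, and $F(0)=2n\le\kappa s$. Since $|F|^{1/2}\le\sqrt2\,\mathrm{Re}\,F^{1/2}$, the mean of $|F|^{1/2}$ on the circle $|w|=1-1/s$ is at most $\sqrt{2\kappa s}$. Put $G=2\kappa/\theta^2$. By Markov's inequality, all but at most $\theta s$ slots contain a point $t_0$ such that $w=(1-1/s)e(t_0)$ satisfies $|F(w)|\le Gs$.

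For $t$ in such a slot define

$$b_j=\frac{a_j}{s(1-a_jw)},\qquad v=s(e(t)-w).$$

Then $|b_j|\le1$, $|v|\le8$ and $1-a_je(t)=(1-a_jw)(1-b_jv)$. Using $\mathrm{Re}\,(1-a_jw)^{-1}\ge s^{-1}|1-a_jw|^{-2}$, we get

$$\sum_j|b_j|^2\le\frac{\mathrm{Re}\,F(w)}s\le G,\qquad\Big|\sum_jb_j\Big|=\frac{|F(w)-2n|}{s|w|}\le2(G+\kappa).$$

Call $j$ large if $|b_j|>1/16$. There are at most $\nu=256G$ large indices. For the others, $|\log(1-b_jv)+b_jv|\le|b_jv|^2$, so the product of their factors $|1-b_jv|$ lies between two positive constants. Thus on the slot $|g|$ is within constant factors of a fixed multiple of

$$\Pi=\prod_{j\text{ large}}|1-b_jv|\le9^\nu .$$

It follows that $|g(t)|<\lambda\|g\|_i$ implies $\Pi<C\lambda$. If $C\lambda\le1$, some factor of $\Pi$ is then below $(C\lambda)^{1/\nu}$. This confines $e(t)$ to one of at most $\nu$ discs of radius $16(C\lambda)^{1/\nu}/s$. If $C\lambda>1$, or if $g$ vanishes on the block, the bound below is trivial.

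*Lemma 1*: For $\theta\in(0,1)$ there are $\nu\ge1$ and $C$ such that, for every $g\in\mathcal T$, all but at most $\theta m$ slots are *regular*, meaning that

$$\Pr\big(|g(t_i)|<\lambda\|g\|_i\big)\le C\lambda^{1/\nu}\quad\text{for all }\lambda>0. \tag{8}$$

### 2.4 Counting sparse signals

The Landau rate enters through a packing bound, which adapts the trace argument of [2]. Fix a signal $f_0$ with $\|f_0\|\le1$ and radii $0<\Delta\le R_i\le1$. Let $\mathcal K$ be the set of $q$-sparse signals $f$ of norm at most one such that $\|f-f_0\|_i\le R_i$ in all but at most $\theta m$ of the slots with $R_i<1$. We bound the size of a subset of $\mathcal K$ with mutual distances at least $\Delta$.

Split the subset according to its exceptional slots and its supports, enlarged to exactly $q$ tones per block. This gives at most $2^{m+nN}$ classes. Each class lies in a subspace $V$ of dimension $2qN$. For one class, let $R(t)$ equal $1$ on the exceptional slots and $R_i$ on every other slot $i$, and put

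$$|g|_R^2=N^{-1}\int g^2/R^2 .$$

Each member satisfies $|f-f_0|_R^2\le1+\|f-f_0\|^2\le5$. Also $|g|_R\le\|g\|/\Delta$. So the disjoint open balls of radius $\Delta/2$ in $V$ around the members lie within $|\cdot|_R$-distance $2\sqrt5+1/2<5$ of any one member.

Let $(\phi_j)$ be an orthonormal basis of $V$ that diagonalizes $|\cdot|_R$. Comparing volumes, the class has at most $\prod_j10/(\Delta|\phi_j|_R)$ members. By Jensen's inequality,

$$\log|\phi_j|_R\ge-N^{-1}\int\phi_j^2\log R .$$

The sum $\sum_j\phi_j(t)^2$ does not depend on the orthonormal basis, and for sines and cosines it equals $2qN$ at every $t$. Hence the class has at most $10^{2qN}\exp\big(2q\int\log(R/\Delta)\big)$ members. Each slot has length $1/(2p)$, so we obtain the following.

*Lemma 2*: A $\Delta$-separated subset of $\mathcal K$ has at most

$$\exp\Big\{\frac qp\Big[\sum_i\log\frac{R_i}\Delta+\theta m\log\frac1\Delta\Big]+Cm\Big\} \tag{9}$$

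members. Consequently $\mathcal K$ is covered by that many balls of radius $\Delta$.

## 3 THE PROJECTION INEQUALITY

### 3.1 One sample

Fix $k\ge1$ and a power of two $M$. Let $\mathcal P$ be the set of polynomials of degree at most $k$ with integer coefficients in $[-M/2,M/2)$. Repeated halving divides this cube of coefficients into *dyadic cubes* $Q$ of side $r(Q)\in\{1,2,4,\dots,M\}$. There are $S=1+\log_2M$ possible sides.

Call a nonnegative measure $\sigma$ on $\mathcal P$ *admissible* if $\sigma(Q)\le r(Q)$ for all dyadic cubes. The appendix deduces from [16] that for each $\eta'>0$, all $M\ge M_0(k,\eta')$ and all admissible $\sigma$,

$$\int_0^1\sum_{y\in\mathbb Z}\sigma\{P:\lfloor P(u)\rfloor=y\}^{1+1/k}\,du\le M^{\eta'}\sigma(\mathcal P). \tag{10}$$

We convert (10) into an entropy inequality for an arbitrary distribution. Let $(P,u)$ be random in $\mathcal P\times[0,1)$, let $\mu$ be the law of $P$, and put $Y=\lfloor P(u)\rfloor$. We allow $u$ to depend on $P$ and set $D=-h(u\mid P)$. This is the divergence of the joint law from the product of $\mu$ and the uniform law.

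Assign to $P$ the dyadic cube $Q\ni P$ that maximizes $\mu(Q)/r(Q)$, taking the smallest in a tie. Call the maximum $w(P)$, so that $1/M\le w\le1$. The masses $\mu(Q)$ of all dyadic cubes sum to $S$, so Gibbs' inequality gives

$$H(Q)+E\log r(Q)\le\log S+E\log(1/w). \tag{11}$$

The measure $\sigma=\mu/w$ is admissible, because $w\ge\mu(Q')/r(Q')$ throughout any cube $Q'$. Define the level $j(P)=\lfloor\log_2(1/w(P))\rfloor$, which takes at most $S$ values, and put

$$T(P,u)=\sigma\{P':\ j(P')=j(P),\ \lfloor P'(u)\rfloor=\lfloor P(u)\rfloor\}.$$

On level $j$ we have $\mu\le2^{-j}\sigma\le2\mu$. Applying (10) to the restriction of $\sigma$ to each level and summing gives

$$\sum_P\mu(P)\int_0^1T(P,u)^{1/k}du\le2M^{\eta'} .$$

The Donsker–Varadhan inequality then yields

$$E\log T\le kD+k\log(2M^{\eta'}). \tag{12}$$

Given $(j,Y,u)$, the ratio $\sigma(P)/T$ is a probability distribution on the compatible polynomials. A second use of Gibbs' inequality gives

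$$H(P\mid Y,u)\le\log S+E\log T+H(P)-E\log(1/w).$$

Also $H(Y\mid u)=H(P\mid u)-H(P\mid Y,u)$ and $H(P\mid u)\ge H(P)-D$. Therefore

$$E\log(1/w)\le H(Y\mid u)+D+\log S+E\log T .$$

We combine this with (11) and (12), taking $\eta'=\eta/(2k)$.

*Lemma 3*: For $\eta>0$, $M\ge M_1(k,\eta)$ and every joint law of $(P,u)$, the cube assigned above satisfies

$$H(Q)+E\log r(Q)\le H(Y\mid u)+(k+1)D+\eta\log M. \tag{13}$$

### 3.2 Many samples

Let $\mathbf P=(P_1,\dots,P_m)$ and $\mathbf u\in[0,1)^m$ have any joint law with $\mathcal D=-h(\mathbf u\mid\mathbf P)<\infty$. Put $Y_i=\lfloor P_i(u_i)\rfloor$. We replace the samples by cubes one at a time. The difficulty is that cubes chosen earlier depend on the times of later samples. That dependence passes only through their sides, which have small entropy.

For $i=1,\dots,m$ in turn, let

$$Z_i=(Q_{<i},Y_{>i},u_{>i}).$$

Assign $Q_i\ni P_i$ by the rule of section 3.1, using the conditional law of $P_i$ given $Z_i$. Write $r_i=r(Q_i)$ and $D_i=-h(u_i\mid P_i,Z_i)\ge0$.

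The pair $(P_j,r_j)$ determines $Q_j$. Hence $(P_i,Z_i)$ is a function of $(\mathbf P,\mathbf r,u_{>i})$, and

$$\sum_iD_i\le-h(\mathbf u\mid\mathbf P,\mathbf r)\le\mathcal D+H(\mathbf r)\le\mathcal D+m\log S. \tag{14}$$

Put $\Phi_i=H(Q_{\le i},Y_{>i}\mid u_{>i})$, so that $\Phi_0=H(\mathbf Y\mid\mathbf u)$ and $\Phi_m=H(\mathbf Q)$. By the chain rule,

$$\Phi_i-\Phi_{i-1}=I(u_i;Q_{<i},Y_{>i}\mid u_{>i})+H(Q_i\mid Z_i)-H(Y_i\mid u_i,Z_i).$$

The first term equals $h(u_i\mid u_{>i})-h(u_i\mid Z_i)$, which is at most $D_i$. Lemma 3, applied conditionally on $Z_i$ with $\eta/2$, now gives

$$\Phi_i-\Phi_{i-1}+E\log r_i\le(k+2)D_i+\tfrac\eta2\log M .$$

We sum over $i$ and use (14) together with $\log S=o(\log M)$.

*Lemma 4*: For $\eta>0$, $M\ge M_2(k,\eta)$, every $m$ and every law as above, there are random dyadic cubes $Q_i\ni P_i$, of sides $r_i$, with

$$H(\mathbf Q)+E\sum_i\log r_i\le H(\mathbf Y\mid\mathbf u)+(k+2)\mathcal D+\eta m\log M. \tag{15}$$

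### 3.3 Application to jittered sampling

We use Lemma 4 to describe a signal on short windows, and Lemma 1 to extend the description to whole slots.

Fix $\theta\in(0,1)$. Take $\nu$ from Lemma 1 with $\theta/2$ in place of $\theta$, and put $\alpha=\theta/(2\nu)$ and $k=\lceil2/\alpha\rceil$. Cut every slot into $\lceil\delta^{-\alpha}\rceil$ equal *windows*. Their relative length $\omega$ lies in $[\delta^\alpha/2,\delta^\alpha]$. Condition on which windows contain the sampling times. Then $t_i=\tau_i+\omega u_i/(2p)$, with fixed $\tau_i$ and independent uniform $u_i\in[0,1)$.

Let $f$ take values in a set $\mathcal C$ of signals of norm at most one. Call slot $i$ *loud* if $(2p)^{-j}\|f^{(j)}\|_i>1/\delta$ for some $0\le j\le k+1$. By (5), at most $C\delta^2m\le\theta m/4$ slots are loud when $\delta$ is small.

In a loud slot put $P_i=0$. In any other slot, let $P_i$ be the Taylor polynomial of degree $k$ at $0$ of

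$$\varphi_i(u)=\delta^{-1}f\big(\tau_i+\omega u/(2p)\big),$$

with its coefficients rounded to integers. We have $|\varphi_i^{(j)}|\le\omega^j\delta^{-2}$ for $j\le k+1$, and $\omega^{k+1}\le\delta^2$. Hence

$$|P_i-\varphi_i|\le k+2\quad\text{on }[0,1). \tag{16}$$

Also $P_i\in\mathcal P$ when $M$ is the least power of two above $4\delta^{-2}$. For small $\delta$ we have $\log M\le3L$.

Section 5 needs two further freedoms. We may use only a set $A$ of the slots. We may also condition on an event $\mathcal E$, determined by $(f,\mathbf t_A,\mathbf y_A)$, of probability $e^{-\Lambda}>0$. In the rest of this subsection, entropies and expectations refer to the conditioned law.

Conditioning on $\mathcal E$ multiplies densities by at most $e^\Lambda$. This gives $-h(\mathbf u_A\mid\mathbf P_A)\le\Lambda$. By Jensen's inequality applied to $\exp\sum_i|z_i|$, it also gives $E\sum_i|z_i|\le Cm+\Lambda$.

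In a slot that is not loud, (16) gives $|Y_i-\lfloor y_i/\delta\rfloor|\le k+3+|z_i|$. An integer variable $W$ has entropy at most $\log3+E|W|$, and the set of loud slots has entropy at most $m\log2$. Thus $H(\mathbf Y_A\mid\mathbf y_A)\le Cm+\Lambda$. Since $\mathbf Y_A$ is a function of $(f,\mathbf t_A)$,

$$H(\mathbf Y_A\mid\mathbf u_A)\le I(f;\mathbf y_A\mid\mathbf t_A)+Cm+\Lambda. \tag{17}$$

Apply Lemma 4 to the slots of $A$ with $\eta=\theta/6$, and let $U=(Q_i)_{i\in A}$. For each possible value of $U$, choose $f_U\in\mathcal C$ whose polynomials lie in these cubes. Put $g=f-f_U$.

All but at most $\theta m$ slots of $A$ are regular for $g$ and loud for neither signal. In such a slot, (16) shows that $|g|<C\delta r_i$ on the whole window. If $\|g\|_i>0$, then (8) gives $\omega\le C(\delta r_i/\|g\|_i)^{1/\nu}$. Hence

$$\|g\|_i\le C\omega^{-\nu}\delta r_i\le C\delta^{1-\theta/2}r_i\le\delta^{1-\theta}r_i$$

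for small $\delta$. Together with (15) and (17), this gives our main tool.

*Lemma 5*: Let $\theta\in(0,1)$ and let $\delta$ be small. For every choice of windows, law of $f$ on $\mathcal C$, set $A$ and event $\mathcal E$, there is a finitely valued $U$ that determines $f_U\in\mathcal C$ and numbers $r_i\ge1$ such that, conditionally on $\mathcal E$,

$$\|f-f_U\|_i\le\delta^{1-\theta}r_i\quad\text{for all but at most }\theta m\text{ slots }i\in A, \tag{18}$$

$$H(U)+E\sum_{i\in A}\log r_i\le I(f;\mathbf y_A\mid\mathbf t_A)+\theta mL+C\Lambda. \tag{19}$$

## 4 INFORMATION RATES WITH AN ARBITRARY INPUT

### 4.1 The information formula

Apply Lemma 5 with all slots and $\Lambda=0$, and use $\hat f=f_U$ in (6). Then $I(f;\hat f)\le H(U)$. A slot satisfying the inequality in (18) contributes at most $\log2+\theta L+\log r_i$ to the sum in (6). Any other slot contributes at most $L+\|f-f_U\|_i$, and $\sum_i\|f-f_U\|_i\le Cm$ by (5). So (19) gives

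$$\Gamma\le I(f;\mathbf y\mid\mathbf t)+3\theta mL+Cm$$

for every choice of windows. The windows are determined by $\mathbf t$ and are independent of $f$, so we may average over them. We take $\theta=\varepsilon/4$ and recall (7).

*Theorem 1*: For $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, under (4), for all $\delta\le\delta_0$ and every random signal with $\|f\|\le1$, the jittered sampler satisfies

$$\big|I(f;\mathbf y\mid\mathbf t)-\Gamma\big|\le\varepsilon mL .$$

No local sampler obtains more than $\Gamma+\varepsilon mL$.

### 4.2 Comparison with the full-rate receiver

We now count the sparse signals that are compatible with a given $U$. Let $\Delta=\delta^\beta$ with $0<\beta\le p/q$. Put

$$R_i=\min\{1,\max\{\Delta,\delta^{1-\theta}r_i\}\}\quad(i\in A),\qquad R_i=1\quad(i\notin A).$$

For $i\in A$ and $x=\log r_i+\theta L\ge0$,

$$\log(R_i/\Delta)=\min\{\beta L,\,(x-(1-\beta)L)^+\}\le\beta x ,$$

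as one checks separately for $x\le L$ and $x\ge L$. By Lemma 2, the $q$-sparse signals of norm at most one that satisfy (18) are covered by at most

$$\exp\Big\{\frac{\beta q}p\Big[\sum_{i\in A}\log r_i+(m-|A|+2\theta m)L\Big]+Cm\Big\} \tag{20}$$

balls of radius $\Delta$.

Take $\beta=p/q$, all slots and $\Lambda=0$. Let $B$ be the index of the first such ball that contains $f$, and take $\zeta$ independent of $(f,U)$. Given $(U,B)$, the signal is within $\Delta$ of a known point. The Gaussian capacity bound then gives $I(f;f+\Delta\zeta\mid U,B)\le nN\log2$. By (20),

$$I(f;f+\Delta\zeta)\le H(U)+E\sum_i\log r_i+2\theta mL+Cm .$$

We apply (19), average over the windows and take $\theta=\varepsilon/4$.

*Theorem 2*: For $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, under (4), for all $\delta\le\delta_0$ and every random $q$-sparse signal with $\|f\|\le1$,

$$I(f;\mathbf y\mid\mathbf t)\ge I\big(f;f+\delta^{p/q}\zeta\big)-\varepsilon mL. \tag{21}$$

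### 4.3 Tightness and the need for off-grid samples

The exponent in (21) cannot be raised. Let $f$ be uniform in the unit ball of the signals with a fixed support of $q$ tones. The full-rate receiver at noise level $\delta^\beta$ obtains at least $2qN\beta L-Cm=(\beta q/p)mL-Cm$. For $\beta>p/q$ and small $\delta$, this exceeds (3) by a fixed fraction of $mL$.

Theorem 2 also fails if the sampling times are restricted to the Nyquist grid. Let $q=n$, $\Delta=\delta^{p/q}$ and $J=\lceil1/\Delta\rceil$. In each block, give $f$ the values $v_j-v_{j+1}$ at the $2n+1$ equally spaced points. Here the indices are cyclic and the $v_j$ are independent and uniform on $\{0,1/J,\dots,(J-1)/J\}$. The values sum to zero, so they define a signal of the form (1) with norm at most one.

Its entropy is at least $2nN\log J\ge mL$. The full-rate receiver sees every grid value in noise of variance $\Delta^2$, so it obtains at least $mL-Cm$. In contrast, any $m$ grid samples carry at most $m\log2J\le(p/q)mL+Cm$, even without noise.

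## 5 DECODING A GIVEN CODE

In this section $\mathcal C$ is a finite set of $q$-sparse signals of norm at most one. The transmitted signal has an arbitrary distribution on $\mathcal C$, known to the decoder. Error probabilities are averaged over the signal, the sampling times and the noise.

### 5.1 List decoding

Fix $\theta$ and $A$. Suppose that for every center $f_U\in\mathcal C$ and all $r_i\ge1$,

$$\#\{f\in\mathcal C\text{ satisfying (18)}\}\le\exp\Big\{\sum_{i\in A}\log r_i+3\theta mL\Big\}. \tag{22}$$

Let $\mathcal L_A$ be the list of codewords whose posterior probability given $(\mathbf y_A,\mathbf t_A)$ is at least $\delta^{5\theta m}$. We bound the probability that it misses $f$ by conditioning on that event.

Fix the windows and suppose that $\mathcal E=\{f\notin\mathcal L_A\}$ has probability $e^{-\Lambda}>0$. Under the law conditioned on $\mathcal E$, (19) and (22) give

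$$H(f\mid\mathbf y_A,\mathbf t_A)\le H(U)+H(f\mid U)-I(f;\mathbf y_A\mid\mathbf t_A)\le4\theta mL+C\Lambda .$$

On the other hand, the conditioned posterior of $f$ is at most $\delta^{5\theta m}/\Pr(\mathcal E\mid\mathbf y_A,\mathbf t_A)$. The conditioned mean of $1/\Pr(\mathcal E\mid\mathbf y_A,\mathbf t_A)$ is at most $e^\Lambda$. By Jensen's inequality, the same entropy is at least $5\theta mL-\Lambda$.

Thus $\Lambda\ge\theta mL/(C+1)$ for every choice of windows. So (22) implies, with $\eta=\eta(\kappa,\theta)>0$,

$$|\mathcal L_A|\le\delta^{-5\theta m},\qquad\Pr(f\notin\mathcal L_A)\le\delta^{\eta m}. \tag{23}$$

Suppose now that each ball of radius $\Delta=\delta^{p/q}$ contains at most $K^m$ codewords. Then (20), with all slots, gives (22) for small $\delta$. We take $\theta=\varepsilon/5$.

*Theorem 3*: For $\kappa,K\ge1$ and $\varepsilon\in(0,1)$ there are $\delta_0,\eta>0$ with the following property. Assume (4) and $\delta\le\delta_0$, and let every ball of radius $\delta^{p/q}$ contain at most $K^m$ members of $\mathcal C$. Then the jittered samples determine a list of at most $\delta^{-\varepsilon m}$ codewords that misses $f$ with probability at most $\delta^{\eta m}$.

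The hypothesis holds, with $K=4e^\kappa$, for every code that the full-rate receiver at noise level $\Delta$ decodes with maximal error probability at most $1/2$. To see this, let $\|f-f_0\|\le\Delta$. The likelihood ratio of $f+\Delta\zeta$ against $f_0+\Delta\zeta$ has second moment at most $e^{2nN}$. By the Cauchy–Schwarz inequality, $f_0+\Delta\zeta$ falls in the decoding region of $f$ with probability at least $e^{-2nN}/4$. The regions are disjoint, so the ball around $f_0$ contains at most $4e^{2nN}\le K^m$ codewords.

### 5.2 Unique decoding

For unique decoding we ask that the differences between codewords be spread in time. Fix $\varepsilon\in(0,1)$ and put

$$\Delta=\delta^\beta,\qquad\beta=(1-\varepsilon)p/q. \tag{24}$$

Call $f$ and $f'$ *confusable* if $\|f-f'\|_i>\Delta$ in fewer than $\varepsilon m$ slots. Assume that each codeword is confusable with at most $K^m$ codewords, itself included.

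By (5), signals at distance at most $c\Delta$ are confusable, for some $c=c(\kappa,\varepsilon)>0$. A ball of radius $\Delta$ in $\mathcal T$ is covered by $e^{Cm}$ balls of diameter $c\Delta$. It therefore contains at most $e^{Cm}$ codewords, with a larger $C$.

We form lists from most of the samples and test them on the rest. Put $\ell=\lceil16/\varepsilon^3\rceil$ and assume $m\ge\ell$. Divide the slots into the $\ell$ residue classes modulo $\ell$, each of size at most $2m/\ell$. Let $\nu'$ be the exponent of Lemma 1 for the tolerance $\varepsilon/2$, and set

$$\gamma=\frac{\varepsilon^2}{16\ell\nu'},\qquad\theta=\frac\gamma{10}\le\frac1\ell .$$

We first verify (22) when $A$ is the complement of one class. There are two cases.

Suppose that at most $\varepsilon m/2$ slots of $A$ have $\delta^{1-\theta}r_i>\Delta$. A codeword satisfying (18) then differs from $f_U$ by more than $\Delta$ in at most $(\varepsilon/2+3/\ell)m<\varepsilon m$ slots. It is confusable with $f_U$, so there are at most $K^m$ such codewords, and (22) holds for small $\delta$.

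Otherwise, more than $\varepsilon m/2$ slots have $\log r_i>(1-\theta-\beta)L\ge\varepsilon L/2$. Then $\sum_{i\in A}\log r_i\ge\varepsilon^2mL/4$. By (20), the logarithm of the count is at most

$$(1-\varepsilon)\sum_{i\in A}\log r_i+\frac{4mL}\ell+Cm\le\sum_{i\in A}\log r_i+Cm ,$$

because $4/\ell\le\varepsilon^3/4$. Again (22) holds. All $\ell$ lists therefore satisfy (23).

The decoder outputs any codeword $f'$ that belongs to all $\ell$ lists and passes the test

$$\sum_i(y_i-f'(t_i))^2\le\delta^2mL .$$

Since $Ee^{z_i^2/4}=\sqrt2$, the transmitted codeword fails this test with probability at most $(\sqrt2\,\delta^{1/4})^m$.

Suppose that $f'$ is not confusable with $f$, and put $g=f-f'$. By Lemma 1, at least $\varepsilon m/2$ slots are regular for $g$ with exponent $\nu'$ and have $\|g\|_i>\Delta$. Some residue class contains at least $\varepsilon m/(2\ell)$ of them. We say that this class *exposes* $f'$.

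If both $f$ and $f'$ pass the test, then $\sum_ig(t_i)^2\le4\delta^2mL$. So $|g(t_i)|\ge\delta L$ in at most $4m/L\le\varepsilon m/(4\ell)$ slots, for small $\delta$. At least $\varepsilon m/(4\ell)$ of the slots just selected in the exposing class must then satisfy

$$|g(t_i)|<\delta L\le\delta^{\varepsilon/2}\|g\|_i .$$

For fixed $f$ and $f'$, (8) and the independence of the times bound the probability of this event by

$$2^m\big(C\delta^{\varepsilon/(2\nu')}\big)^{\varepsilon m/(4\ell)}\le\delta^{\gamma m}.$$

The times in a class are independent of the pair consisting of $f$ and the list formed without that class. We may therefore take a union bound, for each class, over the members of its list that it exposes. The total probability of failure is at most

$$\ell\delta^{\eta m}+(\sqrt2\,\delta^{1/4})^m+\ell\delta^{(\gamma-5\theta)m},$$

and $\gamma-5\theta=\gamma/2>0$. Decreasing $\eta$ gives the result.

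*Theorem 4*: For $\kappa,K\ge1$ and $\varepsilon\in(0,1)$ there are $\delta_0,\eta>0$ with the following property. Assume (4), (24), $\delta\le\delta_0$ and $m\ge\lceil16/\varepsilon^3\rceil$. If each member of $\mathcal C$ is confusable with at most $K^m$ members, then a decoder using the jittered samples returns a codeword confusable with $f$, except with probability at most $\delta^{\eta m}$. In particular, if no two distinct codewords are confusable, it returns $f$ itself.

For equiprobable codewords, no two of which are confusable, the same bound holds for nearest-neighbor decoding of the samples, since that decoder is optimal.

### 5.3 The support and the attainable rates

Both situations considered in [1] fit Theorem 4. If the transmitter knows the support and distinct message–support pairs give non-confusable signals, both message and support are recovered. If the transmitter does not know the support, each message produces at most $2^{nN}\le2^{\kappa m}$ signals. The message is then recovered whenever signals carrying different messages are not confusable.

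The distance condition is compatible with nearly optimal rates. For any $\Delta<1$, the unit ball of signals with a fixed support of $q$ tones contains a $\Delta$-separated set of at least $\Delta^{-2qN}$ points. By Lemma 2 with $R_i=\Delta$ and $\theta=\varepsilon$, each point is confusable with at most $\Delta^{-2qN\varepsilon}e^{Cm}$ of them. Greedy selection leaves a code with no confusable pair and

$$\log|\mathcal C|\ge(1-\varepsilon)\,2qN\log(1/\Delta)-Cm. \tag{25}$$

Under (24), the right side is $(1-\varepsilon)^2mL-Cm$, close to the limit (3). If instead $\Delta=\delta^\beta$ with $(1-\varepsilon)\beta>p/q$, then (25) exceeds (3) for small $\delta$, and Fano's inequality rules out reliable decoding. The exponent $p/q$ in Theorem 4 is thus optimal as $\varepsilon\to0$.

## 6 CONCLUDING REMARKS

To first order in $\log SNR$, the tradeoff found in [1] holds for arbitrary coded signals once the sampling times are jittered. Sampling $q/p$ times below the Landau rate costs at most raising the SNR to the power $q/p$. To the same order, knowing the code does not help in designing a local sampler. Little jitter is needed: Lemma 5 holds for each choice of windows, so Theorems 1–3 remain valid when each time varies only over one fixed window, about a fraction $\delta^\alpha$ of its slot.

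The results have several limits. The SNR threshold is not explicit and depends on the bound $\kappa$ on $n/p$. The loss is $o(\log SNR)$ per sample, whereas [1] obtains a constant loss for Gaussian codebooks. The entropy of the support, at most $n\log2$ per block, is absorbed in this loss. Our samples are samples of the real waveform, and we do not treat simultaneous in-phase and quadrature samples. Finally, the decoders search the whole code, and efficient decoding remains open.

## APPENDIX: THE KNOWN ESTIMATE FOR POLYNOMIAL CURVES

### Zahl's theorem

We use [16, Theorem 1.11] for the family in [16, Example 1.10(i)]. Fix $k\ge1$ and $\epsilon>0$, and let $\rho>0$ be sufficiently small in terms of them. Let $\mathcal F$ be a set of polynomials on $[0,1]$ of degree at most $k$, with coefficients in $[-1,1]$. Suppose that every ball of radius $r\ge\rho$ in the norm $\sum_{j\le k}\|P^{(j)}\|_\infty$ contains at most $r/\rho$ members. If $\chi_P$ is the indicator of the $\rho$-neighborhood of the graph of $P$, then

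$$\Big\|\sum_{P\in\mathcal F}\chi_P\Big\|_{L^{1+1/k}(\mathbb R^2)}\le\rho^{-\epsilon}(\rho|\mathcal F|)^{k/(k+1)}. \tag{26}$$

### The weighted form (10)

First let $\sigma$ be an admissible counting measure on a subset of $\mathcal P$. Divide these polynomials by $M$ to obtain $\mathcal F$. A ball of radius $r<1/(2M)$ contains at most one member. For $r\ge1/(2M)$, the members in a ball come from a bounded number of dyadic cubes of side at most $2rM$, so there are at most $C_krM$ of them, for some integer $C_k$. Thus (26) applies with $\rho=1/(C_kM)$.

For each $u$ and $y$, divide $[y/M,(y+1)/M)$ into $C_k$ intervals of length $\rho$. One of these contains at least a fraction $1/C_k$ of the values that fall in the whole interval. At every height in that subinterval, the sum in (26) is at least $\sigma\{P:\lfloor P(u)\rfloor=y\}/C_k$. Integrating, the left side of (10) is at most $C_k^2\rho^{-2\epsilon}\sigma(\mathcal P)$. This gives (10) for $\epsilon=\eta'/3$ and large $M$.

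For general $\sigma$, order $\mathcal P$ so that every dyadic cube is an interval. The constraints $\sigma(Q)\le r(Q)$ then have a matrix with consecutive ones in each row, which is totally unimodular [19]. The polytope of admissible measures therefore has integer vertices. They are counting measures of subsets, because cubes of side one impose $\sigma(\{P\})\le1$. The left side of (10) is convex in $\sigma$ and the right side is linear, so (10) holds for every admissible $\sigma$.
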